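# A polynomial diameter bound for corner polyhedra, and the diameter of integer hulls for almost all right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how integrality constraints change the combinatorial diameter of a polyhedron. We prove that an $n$-dimensional Gomory corner polyhedron over a group of order $D$ has diameter $O(n\log n\log D)$, and diameter $O(\log^2 D\,\log\log D)$ whatever its dimension. For mixed-integer corner polyhedra with integer data, $k$ integer variables and subdeterminants bounded by $\Delta$, we obtain the bound $O(k^4\log k\log\Delta)$. We then take any integer matrix of full column rank, and any integer right-hand side outside an explicit set of density zero. We show that the diameter of the mixed-integer hull is at least that of the linear relaxation, and is larger by at most a factor polynomial in $k$ and $\log\Delta$. For pure integer programs this factor is $O(\log^2\Delta\,\log\log\Delta)$, and a factor of order $\log\Delta$ is needed already in the plane. Finally, we show that extending the upper bound to every right-hand side would give a diameter bound, polynomial in the encoding length, for all nondegenerate rational polytopes.

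**Keywords** Corner polyhedra · Diameter · Integer hull · Lot-sizing · Polyhedral combinatorics

## 1 Introduction

This paper deals with the graph of the convex hull of a mixed-integer program. Let $A\in\mathbb Z^{m\times n}$ have rank $n$, let $b\in\mathbb Z^m$ and let $I\subseteq\{1,\dots,n\}$. The feasible solutions are the points $x\in\mathbb R^n$ satisfying

$$Ax\ge b, \tag{1a}$$
$$x_i\in\mathbb Z\qquad i\in I. \tag{1b}$$

We write $P$ for the linear relaxation (1a) and $P_I$ for the convex hull of the feasible solutions. When nonempty, $P_I$ is a polyhedron with the same recession cone as $P$ (Meyer 1974). We set $k=|I|$, and $\Delta$ denotes the largest absolute value of a subdeterminant of $A$. Note that $\log\Delta$ is polynomial in the encoding length of $A$, whereas $\Delta$ is not. Logarithms are taken in base 2.

Two extreme points of a polyhedron are *neighbors* if an edge joins them. We denote by $\operatorname{dist}$ the distance in the resulting graph and by $\operatorname{diam}$ its diameter.

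Escalante et al. (2015) prove that the lot-sizing polytope with continuous start-up costs and $p$ periods has diameter at most $4p-2$. They view this as one more case of an integer programming polytope with low diameter. For 0/1 polytopes the phenomenon is explained by Naddef (1989), who bounds the diameter by the dimension. We ask what happens when the integer variables have large or unbounded ranges, as they do when they count batches or machines.

Kleinschmidt and Onn (1992) show that a lattice polytope in $[0,U]^n$ has diameter at most $nU$. The refinements of Del Pia and Michini (2016) and Deza and Pournin (2018) remain linear in $U$. The bounds of Larman (1970) and Kalai and Kleitman (1992) depend on the number of facets, which can be exponential for $P_I$. The bound of Bonifas et al. (2014) is polynomial in the subdeterminants of a linear description of the polyhedron itself. In fixed dimension $P_I$ has polynomially many extreme points in the pure integer case (Cook et al. 1992), but the exponent must grow with $n$ (Bárány et al. 1992). Unbounded polyhedra can have exponential diameter even when their extreme points are 0/1 vectors (Black 2026).

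The basic case is $m=n$. Then $P$ is a cone with a single extreme point, so the whole graph of $P_I$ is created by integrality. These hulls are the *corner polyhedra* of Gomory (1969), and every basis of every integer program gives one as a relaxation. Shlyk (2013) shows that master corner polyhedra, which have one variable for each nonzero group element, have diameter 2. General corner polyhedra do not inherit this property, and we know of no earlier polynomial bound for them.

Our main result (Theorem 2) is that a pure integer corner polyhedron with $D=|\det A|\ge2$ has diameter

$$O\big(\nu\,\log(2\nu)\,\log D\big),\qquad \nu=\min\{n,\log D\}.$$

Theorem 3 gives a polynomial bound in the presence of continuous variables.

We then turn to arbitrary $m$. Suppose that $b$ is *wide*, meaning that at each extreme point of $P$ all but $n$ constraints have slack at least $(n+1)\Delta$. For every $A$, this holds for all $b$ outside a set of density zero. Theorem 4 shows that in this case

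$$\operatorname{diam}(P)+1\ \le\ \operatorname{diam}(P_I)+1\ \le\ (\kappa+1)\,\big(\operatorname{diam}(P)+1\big),$$

where $\kappa$ is polynomial in $k$ and $\log\Delta$. For these right-hand sides, therefore, the diameter problems of linear and integer programming agree up to a polynomial factor.

Two classical ideas enter the proofs. One, due to Naddef and to Kleinschmidt and Onn, is that an integer-valued objective gains at least one unit on every improving edge. The other is the reduction of an integer program to its corner polyhedra when the slacks are large (Gomory 1965, 1969). We add two ingredients. The flatness theorem, applied in the dual lattice, supplies an objective that doubles a chosen coordinate in few steps. A multiplicative inequality for edge lengths then allows us to lift paths through $n$ successive projections without an exponential loss.

Section 2 treats pure integer corner polyhedra. Section 3 adds continuous variables and applies the bounds to relaxations of lot-sizing problems. Section 4 compares the graphs of $P$ and $P_I$, and Sect. 5 lists open problems. The Appendix contains an example showing that the logarithmic factors are needed.

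## 2 The combinatorial structure of corner polyhedra

Throughout this section $\Lambda$ is a sublattice of $\mathbb Z^n$ of finite index $D$, $f\in\mathbb Z^n$, and

$$Q=\operatorname{conv}\big((f+\Lambda)\cap\mathbb R^n_+\big).$$

If $m=n=k$, the map $x\mapsto Ax-b$ sends $P_I$ onto such a polyhedron, with $D=|\det A|$. The same holds for Gomory's form $\operatorname{conv}\{x\in\mathbb Z^n_+:\sum_j g_jx_j=g_0\}$ over a finite abelian group. When this set is nonempty, it is of the above type with $D$ at most the order of the group.

In Sect. 2.1 we introduce a chain of projections of $Q$. In Sect. 2.2 we lift their edges to paths of $Q$, and in Sect. 2.3 we join every extreme point of $Q$ to a common one.

### 2.1 Basic properties

For $d\in\{0,\dots,n\}$ let $\pi_d$ be the projection onto the first $d$ coordinates, and set

$$\Lambda_d=\pi_d(\Lambda),\qquad X_d=(\pi_d(f)+\Lambda_d)\cap\mathbb R^d_+,\qquad Q_d=\operatorname{conv}(X_d).$$

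Thus $Q_n=Q$ and $Q_0$ is a point. Since $D\mathbb Z^d\subseteq\Lambda_d$, the set $X_d$ is the sum of a finite set and $D\mathbb Z^d_+$. Hence $Q_d$ is a polyhedron with recession cone $\mathbb R^d_+$. The same inclusion shows that $X_d$ projects onto $X_{d-1}$, so $Q_d$ projects onto $Q_{d-1}$.

Let $e_j$ be the $j$-th unit vector, and let $T_d$ be the least positive integer with $T_de_d\in\Lambda_d$. The index of $\Lambda_d$ is $T_d$ times the index of $\Lambda_{d-1}$, so

$$T_1T_2\cdots T_n=D. \tag{2}$$

The next facts go back to Gomory (1969).

**Lemma 1** *Let $u$ be an extreme point of $Q_d$, with $d\ge1$. Then*

*(i) every nonzero $g\in\Lambda_d$ has a coordinate with $|g_j|\ge u_j+1$,*

*(ii) $u_d+1\le T_d$,*

*(iii) $\prod_{j=1}^d(u_j+1)\le D$.*

*Proof* If (i) fails, then $u+g$ and $u-g$ belong to $X_d$ and $u$ is not extreme. Taking $g=T_de_d$ gives (ii). By (i), the integer points $x$ with $0\le x\le u$ lie in different cosets of $\Lambda_d$, which gives (iii). □

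If $v$ is an extreme point of $Q_{d-1}$, the points of $Q_d$ projecting onto $v$ form a face of $Q_d$. This face is a half-line with direction $e_d$, and we denote its endpoint by $v^+$.

**Definition 1** An extreme point of $Q_d$ is *free* if it equals $v^+$ for some extreme point $v$ of $Q_{d-1}$. The *lift* $\hat u$ of an extreme point $u$ of $Q_d$ is the extreme point of $Q$ obtained from $u$ by applying the operation $v\mapsto v^+$ exactly $n-d$ times.

*Remark 1* An extreme point of $Q_d$ lying on an unbounded edge with direction $e_d$ is free. Indeed, a linear function exposing that edge does not involve $x_d$, so it exposes a single point of $Q_{d-1}$. If $T_d=1$, then $Q_d=Q_{d-1}\times\mathbb R_+$ and all its extreme points are free.

**Definition 2** The *length* of a bounded edge $[u,w]$ of $Q_d$ is the positive integer $\ell$ such that $w-u=\ell g$, with $g$ a primitive vector of $\Lambda_d$.

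### 2.2 Lifting an edge

A bounded edge of $Q_{d-1}$ is the projection of a path of $Q_d$. A bound on the number of edges of this path is not enough for our purposes, since such bounds multiply over successive projections. Part (iii) of the next lemma provides a quantity that does not grow.

**Lemma 2** *Let $[u,w]$ be an edge of $Q_{d-1}$ of length $\ell$. Then $u^+$ and $w^+$ are joined in $Q_d$ by a path whose edge lengths $\ell_1,\dots,\ell_r$ satisfy*

*(i) $\ell_1+\dots+\ell_r\le\ell$,*

*(ii) $r\le2\log(\ell+1)$,*

*(iii) $\prod_{i:\,\ell_i\ge2}(\ell_i-1)\le\ell-1$, provided that $\ell\ge2$.*

*Proof* Write $w-u=\ell g$, and give the point $(u+tg,z)\in\mathbb R^d$ the coordinates $(t,z)$. By a *lattice point* we mean a point of $\pi_d(f)+\Lambda_d$ in this plane. Since $g$ is primitive, lattice points have $t\in\mathbb Z$.

The face of $Q_d$ lying over $[u,w]$ has the form $\{(t,z):0\le t\le\ell,\ z\ge\varphi(t)\}$, where $\varphi\ge0$ is convex and piecewise linear. It contains all the lattice points with $0\le t\le\ell$ and $z\ge0$. Therefore

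$$\text{every lattice point with } 0\le t\le\ell \text{ and } z<\varphi(t) \text{ has } z<0. \tag{3}$$

The graph of $\varphi$ is a path $u^+=p_0,p_1,\dots,p_r=w^+$ of $Q_d$. Let $t_i$ be the first coordinate of $p_i$. Write $p_i-p_{i-1}=\ell_ig_i$, where $g_i=(q_i,h_i)$ is primitive in $\Lambda_d$. The $q_i$ are positive integers and the slopes $h_i/q_i$ increase strictly with $i$. Since $\sum_i\ell_iq_i=\ell$, we obtain (i).

For (ii), suppose that $h_i\le0$. We claim that $q_i\ge t_{i-1}+1$. Otherwise $i\ge2$, and the lattice point $p_{i-1}-g_i$ has $0\le t\le\ell$ and $z\ge0$. It lies strictly below the graph of $\varphi$, because the slope changes at $p_{i-1}$. This contradicts (3).

It follows that $t_i+1\ge2(t_{i-1}+1)$ whenever $h_i\le0$. These edges form an initial part of the path, so there are at most $\log(\ell+1)$ of them. The reflection $t\mapsto\ell-t$ gives the same bound for the edges with $h_i\ge0$, and (ii) follows.

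For (iii), we first show that

$$i\ne j,\quad q_i\le q_j,\quad \ell_j\ge2\qquad\Longrightarrow\qquad(\ell_i-1)\,q_i<q_j. \tag{4}$$

By the same reflection we may assume that $i<j$. Suppose that the conclusion fails, so that $s=\lceil q_j/q_i\rceil\le\ell_i-1$. Consider the lattice points

$$p'=p_{i-1}+sg_i-g_j,\qquad p''=p_j-g_j+g_i.$$

The first coordinate of $p'$ lies in $[t_{i-1},t_i]$, and that of $p''$ lies in $[t_{j-1},t_j]$. Since $h_i/q_i<h_j/q_j$, the point $p'$ is strictly below the $i$-th edge and $p''$ is strictly below the $j$-th edge. By (3), both have $z<0$. On the other hand,

$$p'+p''=\big(p_{i-1}+(s+1)g_i\big)+\big(p_j-2g_j\big).$$

The two points on the right lie on the path, because $s+1\le\ell_i$ and $2\le\ell_j$. Both therefore have $z\ge0$. This contradiction proves (4).

Now list the edges with $\ell_i\ge2$ in nondecreasing order of $q_i$. If there are none, (iii) is trivial. Otherwise let $j$ be the last one. Applying (4) to consecutive edges of the list gives

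$$\prod_{i:\,\ell_i\ge2}(\ell_i-1)\ \le\ (\ell_j-1)\,q_j\ \le\ \ell-1. \qquad\square$$

**Proposition 1** *If $[u,w]$ is an edge of $Q_d$ of length $\ell$, then in $Q$ we have*

$$\operatorname{dist}(\hat u,\hat w)\le\min\{\ell,\ 8n\log(\ell+1)\}.$$

*Proof* Call the edges provided by Lemma 2 the *children* of the given edge. Starting from $[u,w]$, we form $n-d$ generations. The last generation is a path from $\hat u$ to $\hat w$ in $Q$, and it has at most $\ell$ edges by Lemma 2(i). It remains to prove the second bound when $\ell\ge3$ and $d<n$.

Call an edge *long* if its length is at least 3, and *short* otherwise. By Lemma 2(i), a short edge has only short children, and it has at most two descendants in the last generation. By Lemma 2(iii) and induction, the lengths $\lambda$ of the long edges in any one generation satisfy

$$\sum\log(\lambda-1)\le\log(\ell-1).$$

For $\lambda\ge3$ we have $\lambda+1\le(\lambda-1)^2$. By Lemma 2(ii), a long edge of length $\lambda$ thus has at most $4\log(\lambda-1)$ children. Over all generations, the long edges have at most $4n\log(\ell-1)$ children in total.

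Each edge of the last generation either is a child of a long edge or descends from a short child of a long edge. Hence this generation has at most $8n\log(\ell-1)$ edges. □

### 2.3 Bounding the diameter of $Q$

Let $L\subseteq\mathbb R^d$ be a full-rank lattice with dual lattice $L^*$. The *lattice width* of a convex body $S$ is the minimum of $\max_{y\in S}g\cdot y-\min_{y\in S}g\cdot y$ over all nonzero $g\in L^*$. We use the flatness theorem for simplices.

**Theorem 1** [Banaszczyk et al. (1999)] *There is an absolute constant $c_0$ such that every full-dimensional simplex in $\mathbb R^d$ with no point of $L$ in its interior has lattice width at most $c_0\,d\log(2d)$.*

We set

$$N=\lfloor c_0\,n\log(2n)\rfloor+1,\qquad K=N+8n\log(2N),$$

so that $K=O(n\log(2n))$.

**Lemma 3** *For every extreme point $u$ of $Q_d$, with $d\ge1$, there exists $y\in\Lambda_d^*$ such that*

$$y_1,\dots,y_{d-1}>0,\qquad y_d<0,\qquad\sum_{j=1}^d|y_j|\,(u_j+1)<N.$$

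*Proof* These inequalities describe the interior of the simplex whose extreme points are $0$, the points $Ne_j/(u_j+1)$ for $j<d$, and $-Ne_d/(u_d+1)$. For a nonzero $g\in\Lambda_d$, the function $g\cdot y$ varies over this simplex by at least $N\max_j|g_j|/(u_j+1)$. By Lemma 1(i), this is at least $N$. The result follows from Theorem 1 with $L=\Lambda_d^*$. □

The function $y\cdot x$ is unbounded below on $Q_d$, so a walk that decreases it can only be stopped by an unbounded edge. We use this to reach a free extreme point.

**Proposition 2** *For every extreme point $u$ of $Q_d$, with $d\ge1$, there is a free extreme point $w$ of $Q_d$ such that $\operatorname{dist}(\hat u,\hat w)\le2K\log T_d$.*

*Proof* By Remark 1 we may assume that $T_d\ge2$. We build a path in $Q_d$ in rounds, stopping as soon as we reach a free extreme point.

Suppose that a round starts at a non-free extreme point $v$, and let $y$ be given by Lemma 3 applied to $v$. Since $y_d<0$, every extreme point of $Q_d$ has an edge along which $y\cdot x$ decreases strictly. An unbounded edge has some direction $e_j$, and it is decreasing only if $j=d$. By Remark 1, all the decreasing edges at a non-free extreme point are therefore bounded. Since $y\in\Lambda_d^*$, a decreasing edge of length $\ell$ lowers $y\cdot x$ by at least $\ell$.

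We follow decreasing edges until we reach a free extreme point or the total decrease is at least $N$. Let $v'$ be the point where the round ends, and set

$$\mu=y\cdot(v-v'),\qquad\xi=\frac{v'_d+1}{v_d+1}.$$

**Case 1** $\mu<N$.

Then $v'$ is free and this is the last round. The lengths of its edges add up to less than $N$, so Proposition 1 gives $\operatorname{dist}(\hat v,\hat v')<N\le K\log T_d$. ◊

**Case 2** $\mu\ge N$.

Let $\alpha=\sum_{j<d}y_j(v_j+1)$ and $\beta=-y_d(v_d+1)$, so that $\alpha+\beta<N$. Since $v'\ge0$,

$$\mu=\sum_{j<d}y_j(v_j-v'_j)-y_d(v'_d-v_d)\le\alpha+\beta(\xi-1).$$

This forces $\xi>2$. Consequently $\mu<N(\xi-1)$, and so $\mu+1\le N\xi$.

The edges before the last one have total length less than $N$, and the last one has length at most $\mu$. We apply the first bound of Proposition 1 to the former and the second bound to the latter. This gives

$$\operatorname{dist}(\hat v,\hat v')\le N+8n\log(N\xi)\le K\log\xi. \qquad\Diamond$$

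Every round except possibly the last falls in Case 2. The ratios $\xi$ of the rounds in Case 2 telescope, and their product is at most $T_d$ by Lemma 1(ii). Hence the process ends, and these rounds contribute at most $K\log T_d$. Adding the contribution of Case 1 completes the proof. □

We can now prove the main result.

**Theorem 2** *We have $\operatorname{diam}(Q)\le4K\log D$. Moreover, if $D\ge2$ and $\nu=\min\{n,\log D\}$, then*

$$\operatorname{diam}(Q)=O\big(\nu\,\log(2\nu)\,\log D\big).$$

*Proof* Let $u^n$ be an extreme point of $Q$. For $d=n,\dots,1$, apply Proposition 2 to $u^d$ and write the resulting free extreme point as $(u^{d-1})^+$. This point has the same lift as $u^{d-1}$, so the lifts of $u^d$ and $u^{d-1}$ are at distance at most $2K\log T_d$.

By (2), the distance from $u^n$ to the lift of $u^0$ is at most $2K\log D$. Since $Q_0$ is a single point, this lift does not depend on $u^n$. The first bound follows.

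For the second bound, let $u\ne w$ be extreme points of $Q$ and let $S$ be the union of their supports. Lemma 1(iii) gives $|S|\le2\log D$, hence $|S|\le2\nu$. Both points lie in the face of $Q$ defined by $x_j=0$ for $j\notin S$. This face is the corner polyhedron of the coset $u+(\Lambda\cap\mathbb Z^S)$, and $\Lambda\cap\mathbb Z^S$ has index at most $D$ in $\mathbb Z^S$. It suffices to apply the first bound to this face. □

## 3 Corner polyhedra with continuous variables

We return to the formulation (1a)–(1b). Let $A_i$ be the $i$-th row of $A$ and let $s_i(x)=A_ix-b_i$ be its slack. A *basis* is a set $B$ of $n$ linearly independent rows. For a basis $B$ we define

$$v_B=A_B^{-1}b_B,\qquad\delta_B=|\det A_B|,\qquad r^B_j=\delta_BA_B^{-1}e_j\quad(j\in B).$$

The vector $r^B_j$ is integral. Adding it raises $s_j$ by $\delta_B$ and leaves the other slacks of $B$ unchanged. By Cramer's rule, $|A_ir^B_j|\le\Delta$ for every row $i$.

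In this section $m=n$, so there is only one basis $B$. We reduce the mixed case to Theorem 2 by passing through faces that have a single continuous direction.

**Theorem 3** *If $m=n$ and $k\ge1$, then $\operatorname{diam}(P_I)=O(k^4\log(2k)\log\Delta)$.*

*Proof* By Theorem 2 we may assume that $k<n$. Let $A'$ consist of the $n-k$ columns of $A$ outside $I$. Call a set $R$ of rows *independent* if the corresponding rows of $A'$ are linearly independent, and *maximal* if in addition $|R|=n-k$. Let $F_R$ be the face of $P_I$ on which the rows of $R$ are tight.

At an extreme point of $P_I$ the tight rows of $A'$ have rank $n-k$. Otherwise the continuous variables could be moved in two opposite directions. Hence every extreme point lies in $F_R$ for some maximal $R$.

Every such face is nonempty. Indeed, for $R$ maximal, the set $\{x\in P:s_R(x)=0\}$ projects bijectively onto a full-dimensional translated cone in $\mathbb R^I$, and this cone contains integer points.

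Two maximal sets are linked by at most $k$ exchanges of one row, since only $k$ rows lie outside each of them. Choose an extreme point in the face of each intermediate set. Two consecutive points then lie in a common face $F_J$, where $J$ is independent and $|J|=n-k-1$. The same holds for two points of one face $F_R$. It therefore suffices to prove that

$$\operatorname{diam}(F_J)=O(k^3\log(2k)\log\Delta). \tag{5}$$

Let $S$ be the set of the $k+1$ rows outside $J$. Let $q\le\Delta^{k+1}$ be the product of the nonzero numbers $|\det A'_{J\cup\{i\}}|$, for $i\in S$. At each extreme point of $F_J$, some maximal set $J\cup\{i\}$ is tight. By Cramer's rule, all these extreme points belong to

$$Y=\{x\in q^{-1}\mathbb Z^n:\ x_i\in\mathbb Z\text{ for }i\in I,\ \ s_J(x)=0\}.$$

The set $P\cap Y$ is contained in $F_J$. It is also closed under adding the vectors $r^B_i$, $i\in S$, which generate the recession cone of $F_J$. Hence $F_J=\operatorname{conv}(P\cap Y)$.

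The map $x\mapsto q\,s_S(x)$ is an affine bijection from $\{x:s_J(x)=0\}$ onto $\mathbb R^S$. It sends $Y$ to a coset in $\mathbb Z^S$ of a lattice containing $q\delta_B\mathbb Z^S$. So it sends $F_J$ to a pure integer corner polyhedron of dimension $k+1$ and index at most

$$(q\Delta)^{k+1}\le\Delta^{(k+1)(k+2)}.$$

Theorem 2 now gives (5). □

### 3.1 Relaxations of lot-sizing problems

The *mixing set with arbitrary capacities* models one stock variable together with batches of different sizes, and is a basic relaxation in capacitated lot-sizing. Linear optimization over it is NP-hard (Eisenbrand and Rothvoß 2009).

**Corollary 1** *Let $C_1,\dots,C_p$ be positive integers and let $b\in\mathbb Z^p$. The polyhedron*

$$\operatorname{conv}\{(s,y)\in\mathbb R\times\mathbb Z^p:\ s\ge0,\ \ s+C_ty_t\ge b_t\text{ for }t=1,\dots,p\}$$

*has diameter $O\big(p\log(2p)\sum_t\log C_t\big)$.*

*Proof* Some constraint is tight at each extreme point, so $s$ is an integer there. Requiring $s\in\mathbb Z$ thus leaves the hull unchanged, and Theorem 2 applies with $D=\prod_tC_t$. □

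*Remark 2* Consider the formulation of Escalante et al. (2015) with $p$ periods, and suppose that the demands are multiples of $1/U$ for a positive integer $U$. Rescaling the production variables gives integer data with $\log\Delta=O(p\log(2pU))$. By Theorem 3, every corner relaxation of this model has diameter polynomial in $p$ and $\log U$, although the set-up and start-up variables need not be bounded in these relaxations.

## 4 The polyhedron $P_I$ for wide right-hand sides

We now allow any number of constraints. A basis $B$ is *feasible* if $v_B\in P$.

**Definition 3** The vector $b\in\mathbb Z^m$ is *wide* if $s_i(v_B)\ge(n+1)\Delta$ for every feasible basis $B$ and every row $i\notin B$.

For such $b$ the polyhedron $P$ is nondegenerate. Its extreme points correspond to the feasible bases, and $v_B$ and $v_{B'}$ are neighbors exactly when $|B\cap B'|=n-1$.

**Proposition 3** *Let each entry of $b$ range over $R$ consecutive integers. The proportion of these vectors that are not wide is at most $(n+1)\Delta\,m^{n+1}/R$.*

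*Proof* If $b$ is not wide, then $0\le A_iA_B^{-1}b_B-b_i<(n+1)\Delta$ for some basis $B$ and some $i\notin B$. There are at most $m^{n+1}$ pairs $(B,i)$. Given the pair and the other entries of $b$, at most $(n+1)\Delta$ values of $b_i$ satisfy this condition. □

In particular, the exceptional proportion is already exponentially small for ranges whose encoding length is polynomial in that of $A$.

**Theorem 4** *Let $P$ be nonempty and let $b$ be wide. Then*

$$\operatorname{diam}(P)+1\ \le\ \operatorname{diam}(P_I)+1\ \le\ (\kappa+1)\,\big(\operatorname{diam}(P)+1\big),$$

*where $\kappa=O(k^4\log(k+2)\log\Delta)$. If $k=n$ and $\Delta\ge2$, one can take $\kappa=O(\nu\log(2\nu)\log\Delta)$ with $\nu=\min\{n,\log\Delta\}$.*

*Proof* For a feasible basis $B$, let $C^B\supseteq P_I$ be the convex hull of the points satisfying $A_Bx\ge b_B$ and (1b). Let $V^B$ be its set of extreme points. We take $\kappa$ to be the largest diameter of these corner polyhedra, so that Theorems 2 and 3 give the stated estimates. We describe the graph of $P_I$ in four steps.

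**Step (a)** *The sets $V^B$ are pairwise disjoint, and the graph of each $C^B$ is a subgraph of the graph of $P_I$.*

Let $u\in V^B$. For $j\in B$ we have $s_j(u)<\delta_B$, since otherwise $u\pm r^B_j\in C^B$. Moreover,

$$u=v_B+\sum_{j\in B}\frac{s_j(u)}{\delta_B}\,r^B_j.$$

Hence $s_i(u)>(n+1)\Delta-n\Delta=\Delta$ for every $i\notin B$. It follows that

$$B=\{i:s_i(u)<\Delta\},\qquad u\in P_I,\qquad u+r^B_j\in P_I\quad(j\in B). \tag{6}$$

The first relation gives the disjointness. By the second, the bounded faces of $C^B$ are contained in $P_I\subseteq C^B$, so they are faces of $P_I$. ◊

**Step (b)** *Every extreme point $u$ of $P_I$ lies in some $V^B$.*

Let $u$ be the unique minimizer of $c\cdot x$ over $P_I$. Since $P$ and $P_I$ have the same recession cone, $c\cdot x$ attains its minimum over $P$ at some $v_B$. By nondegeneracy, $c\cdot r^B_j\ge0$ for all $j\in B$. Thus $c\cdot x$ attains its minimum over $C^B$ at a point of $V^B$. That point lies in $P_I$ by (6), so it equals $u$. ◊

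**Step (c)** *If $v_B$ and $v_{B'}$ are neighbors, then some edge of $P_I$ joins $V^B$ to $V^{B'}$.*

Let $J=B\cap B'$. The row $j\in B\setminus J$ can always be satisfied by adding an integer multiple of $r^B_j$, which does not change $s_J$. The same holds for $B'$. Hence $s_J$ maps both $C^B$ and $C^{B'}$ onto

$$\operatorname{conv}\{s_J(x):\ x\text{ satisfies (1b)},\ s_J(x)\ge0\}.$$

Choose an extreme point of this polyhedron, and let $L$ be the line that $s_J$ maps to it. Then $L\cap C^B$ and $L\cap C^{B'}$ are nonempty faces, so they contain points $u\in V^B$ and $w\in V^{B'}$. The set $L\cap P_I$ is a face of $P_I$ containing these two distinct extreme points. It is therefore the edge $[u,w]$. ◊

**Step (d)** *If an edge of $P_I$ joins $u\in V^B$ to $w\in V^{B'}$, with $B\ne B'$, then $v_B$ and $v_{B'}$ are neighbors.*

Let the edge be the set of minimizers of $c\cdot x$ over $P_I$. By (6), $c\cdot r^B_j\ge0$ for all $j\in B$. Hence $v_B$ minimizes $c\cdot x$ over $P$, and by symmetry so does $v_{B'}$. Therefore

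$$0=c\cdot(v_{B'}-v_B)=\sum_{j\in B\setminus B'}\frac{s_j(v_{B'})}{\delta_B}\ c\cdot r^B_j .$$

The slacks in this sum are positive, so $c\cdot r^B_j=0$ for every $j\in B\setminus B'$. By (6), all the corresponding points $u+r^B_j$ lie on the edge. The vectors $r^B_j$ are linearly independent, so $|B\setminus B'|=1$. ◊

By Steps (a)–(d), contracting each set $V^B$ to a point turns the graph of $P_I$ into the graph of $P$. This gives the lower bound. Conversely, a path of $P$ with $\ell$ edges passes through $\ell+1$ of the sets $V^B$, and each of them can be crossed in at most $\kappa$ steps. This gives the upper bound. □

Theorem 4 turns every diameter bound for linear programs into one for mixed-integer programs with wide right-hand sides. For example, Larman (1970) proves that $\operatorname{diam}(P)=O(m)$ in fixed dimension.

**Corollary 2** *If $n$ is fixed, $P$ is nonempty and $b$ is wide, then $\operatorname{diam}(P_I)=O(m\log(2\Delta))$.*

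The Appendix shows that this order is attained for $n=2$.

### 4.1 The remaining right-hand sides

It is an open problem whether the diameter of a rational polytope is bounded by a polynomial in its encoding length (see Santos 2013). We show that the hypothesis on $b$ in Theorem 4 cannot be removed without settling this problem for nondegenerate polytopes. This is so even when $P$ is a simplex. The proof uses aggregation of equations, as in Bradley (1971).

**Proposition 4** *Suppose that the pure integer hull of every rational simplex has diameter bounded by a polynomial in the encoding length of the simplex. Then every nondegenerate rational polytope has diameter bounded by a polynomial in its encoding length.*

*Proof* Let $P$ be a nondegenerate polytope of the form (1a), and take $I=\{1,\dots,n\}$. The nonzero slacks at its extreme points are at least $1/\Delta$. Multiplying $b$ by $(n+1)\Delta^2$ thus makes it wide without changing the graph of $P$. Theorem 4 then gives $\operatorname{diam}(P)\le\operatorname{diam}(P_I)$.

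Translate $P$ into the nonnegative orthant by an integer vector, and add slack variables. Add one more variable to make the sum of all the variables equal to a sufficiently large integer $U$. We obtain an integer system $Mz=h$ of polynomial size, with $r$ equations, the last of which is $\sum_jz_j=U$. The convex hull of its nonnegative integer solutions is affinely isomorphic to $P_I$.

Let $\gamma$ be the largest absolute value of an entry of $M$ or $h$, and set $W=\gamma(U+2)+1$ and $\varepsilon_i(z)=M_iz-h_i$. All the variables have positive coefficients in the equation

$$\sum_{i=1}^rW^i\varepsilon_i(z)=0, \tag{7}$$

so (7) and $z\ge0$ define a simplex.

Let $z\ge0$ be integral. For every $i$ we have

$$|\varepsilon_i(z)|\le\gamma\,(U+1+\varepsilon_r(z))\le(W-1)\max\{1,|\varepsilon_r(z)|\}.$$

If some $\varepsilon_i(z)$ is nonzero, the last nonzero term of (7) therefore exceeds the sum of the earlier ones in absolute value. Hence (7) and $Mz=h$ have the same nonnegative integer solutions. The integer hull of the simplex is thus isomorphic to $P_I$, and the hypothesis bounds its diameter. □

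## 5 Conclusions and open problems

The low diameters known for 0/1 polytopes extend to corner polyhedra, although their extreme points can have exponentially large coordinates. For almost all right-hand sides, the diameter of a mixed-integer hull is then determined, up to a polynomial factor, by that of its linear relaxation. In the pure integer case this factor depends only on $\log\Delta$.

Several questions are left open. The largest diameter of a corner polyhedron over a group of order at most $D$ lies between $\Omega(\log D)$ and $O(\log^2D\log\log D)$, and we do not know its true order. The dependence on $k$ in Theorem 3 is probably not optimal. Our paths need not be monotone for any single objective, and we do not claim that they can be computed efficiently.

Theorem 4 does not cover formulations that are degenerate by design. The lot-sizing formulation with continuous start-up costs is of this kind, so our results apply to its corner relaxations and do not sharpen the bound $4p-2$. It would be interesting to know whether its extension to many machines, with general integer set-up and start-up variables, has polynomial diameter. More generally, one may ask whether a polynomial diameter bound for all rational polyhedra would imply one for all integer hulls, with no condition on $b$.

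## Appendix: An example

We show that the logarithmic factors in Theorems 2 and 4 are necessary when $n=k=2$. The use of Fibonacci numbers to produce integer hulls with many extreme points is due to Rubin (1970).

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers, and let $\ell\ge3$. Consider the cone

$$x_1\ge1,\qquad F_{2\ell-2}\,x_1+F_{2\ell}\,x_2\ge1, \tag{8}$$

whose determinant is $D=F_{2\ell}\le3^{\ell-1}$. For $i=0,\dots,\ell$ let $p_i=(F_{2i},F_{2\ell-2i})$. The left-hand sides of (8) map $\mathbb Z^2$ onto the lattice $\Lambda$ generated by $p_0$ and $p_1$.

Since $p_{i-1}+p_{i+1}=3p_i$, any two consecutive points $p_i$ form a basis of $\Lambda$. Their cones cover $\mathbb R^2_+$, so every point of $\Lambda\cap\mathbb R^2_+$ is a nonnegative integer combination of the $p_i$.

Fix $i\in\{1,\dots,\ell-1\}$ and take the linear function with values 2 at $p_i$ and 3 at $p_{i+1}$. By the recurrence, it is at least 3 at every other $p_j$. Hence $p_i$ is its unique minimizer over $\{p\in\Lambda:p\ge(1,1)\}$. The integer hull of (8) thus has at least $\ell-1$ extreme points. Its graph is a path, so its diameter is $\Omega(\log D)$.

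Now let $1\le r<3^\ell$. For $i=1,\dots,r$, apply to the two rows of (8) the unimodular map

$$(\alpha,\beta)\mapsto\alpha\,(1,i)+\beta\,(1,i+1).$$

The resulting $2r$ rows form a matrix $A$ with $F_{2\ell}\le\Delta\le27^\ell$. They are positive multiples of vectors $(1,\tau)$ with distinct values of $\tau$, and the two rows with the same $i$ are consecutive in the order of $\tau$.

Start from the inequalities $x_1+\tau x_2\ge-\tau^2$. Their boundary lines are tangent to a common parabola, so each defines an edge and no three are concurrent. Dilate this polygon by a large integer that makes its extreme points integral. Write it as $Ax\ge b^0$, and let $b=b^0+\mathbf 1$.

If the dilation is large enough, then $b$ is wide, the feasible bases are unchanged, and $\operatorname{diam}(P)=2r-2$. Moreover, $r$ of the corner polyhedra $C^B$ are isomorphic to the integer hull of (8). The graph of $P_I$ is a path, and Step (a) in the proof of Theorem 4 gives

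$$\operatorname{diam}(P_I)+1\ \ge\ r(\ell-1)\ \ge\ \frac{\log\Delta}{15}\,\big(\operatorname{diam}(P)+1\big).$$
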